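# On Robustness to Delay and Confounding in Thompson Sampling: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deconfounded Thompson sampling selects a nearly optimal arm even when contexts arrive in an arbitrary order and rewards are arbitrarily delayed. This note gives a short, self-contained proof of that guarantee. The proof takes the best linear predictor available to someone who measures the optimal arm in every period, reweights it by inverse propensities, and expands a square. It needs no matrix concentration and no high-probability event. The resulting bound has no logarithmic factor in the horizon or the dimension, and its dependence on the ratio of prior variance to noise variance is optimal up to a numerical constant. The matching example also shows that the constant originally printed needs a noise normalization.

## 1 Paper Summary

An adaptive experiment can neglect an arm during exactly those periods in which measuring it would have been informative. If contexts do not recur, the loss cannot be repaired later.

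**Example 1** (A one-week experiment, after Anonymous [2021]). *A retailer compares $k$ prices on $T$ customers, with $T/7$ arriving each day. Every pair of a price and a day has its own mean revenue, with an independent Gaussian prior of variance $\lambda$. Observations have noise variance $\sigma^2$. The retailer wants the price with the best weekly average. If a price is ignored on Monday, no later data reveal its Monday revenue.*

Anonymous [2021] proposes *deconfounded Thompson sampling* (DTS) for such problems. The robustness theorem of that paper, its Proposition 1, bounds the simple regret of DTS by

$$
\mathbb{E}[\Delta_T\mid X_{1:T}]\le \sqrt{2\iota\cdot k\cdot \mathbb{H}(I^*\mid H_T^+)\cdot V(X_{1:T})}, \tag{1}
$$

where

$$
\iota=\iota(\Sigma_1)=\max\Big\{9\lambda_{\max}(\Sigma_1)\log\big(d\lambda_{\max}(\Sigma_1)[\lambda_{\max}(\Sigma_1^{-1})+T]\big),\ 9\Big\}. \tag{2}
$$

Here $\Sigma_1$ is the $d\times d$ prior covariance and $\mathbb{H}(I^*\mid H_T^+)$ is the entropy of the best arm given the data. The quantity $V(X_{1:T})$ is the posterior variance that an arm's population reward would have if that arm were measured throughout.

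A generalization of this guarantee is the main result of the long version of the paper [Qin and Russo, 2022], and it is the theorem proved here. The separate asymptotic results for i.i.d. contexts are not treated.

### 1.1 Theoretical Results

1. *The robustness bound.* Under the original hypotheses, Theorem 1 proves (1) with $\iota$ replaced by
$$2\big(1+\lambda_{\max}(\Sigma_1)/\sigma^2\big)$$
for every $\sigma>0$. In Example 1, simple regret is therefore at most $2\sqrt{(\sigma^2+\lambda)k\log(k)/T}$.

2. *The noise normalization.* The new constant is at most (2) whenever $\sigma^2\ge 1/2$, which includes unit noise. For every $\sigma$, it is at most $\iota(\Sigma_1/\sigma^2)$, the value of (2) when rewards are measured in units of $\sigma$. Some such normalization is necessary: Section D shows that (1)–(2), read literally, is false for small $\sigma$.

3. *The setting of the long version.* The same argument covers priors that are correlated across arms and regret incurred during the experiment (Section E).

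### 1.2 Relation to Earlier Analysis

The short paper states (1) without proof. The only earlier proof I know is that of Qin and Russo [2022], whose intermediate steps I summarize from memory. They first reduce regret to the posterior variance of the optimal arm. A matrix martingale inequality then compares each arm's posterior precision matrix with a smoothed one, in which selection indicators are replaced by propensities. This comparison introduces a failure event and the logarithm in (2). Finally, they bound the smoothed variance using inverse propensity weights and the martingale property of posterior probabilities.

Two of their ideas are kept here. One is the initial reduction, a selection-bias inequality in the style of Russo and Zou [2016], which is reproved as Lemma 1. The other is that probability matching cancels an inverse propensity.

The simplification is to apply the weights to the *coefficients of a linear predictor*. A Gaussian posterior variance is the minimum of a quadratic function of those coefficients, and the mean of a quadratic depends on only two moments. The smoothed posterior, the matrix inequality and the failure event are then all unnecessary.

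The tools themselves are classical. The weights are those of Horvitz and Thompson [1952], and their second moment is computed as in the analysis of Exp3 [Auer et al., 2002]. Randomly sparsifying a linear combination and computing its mean squared error is the idea behind Maurey's empirical method [Pisier, 1981].

## A Problem Formulation

There are $k\ge2$ arms with independent parameters $\theta^{(i)}\sim N(\mu_{1,i},\Sigma_1)$ in $\mathbb{R}^d$, where $\Sigma_1$ is positive definite. The population reward of arm $i$ is $r_i=\langle\theta^{(i)},X_{\rm pop}\rangle$, where $X_{\rm pop}$ is the known mean context. Assume $X_{\rm pop}\ne0$, since otherwise there is no regret. The best arm $I^*=\arg\max_i r_i$ is then almost surely unique.

**Sequential learning.** In period $t$ the experimenter sees a context $X_t$ and chooses an arm $I_t$. The reward is $R_t=\langle\theta^{(I_t)},X_t\rangle+W_t$, with $W_t\sim N(0,\sigma^2)$ and $\sigma>0$. It is revealed $L\ge1$ periods later. Thus $I_t$ is a function of $H_t=(X_{1:t},I_{1:t-1},R_{1:t-L})$ and a fresh random seed.

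The parameters, the context sequence, the noise terms and the seeds are mutually independent. From now on, condition on $X_{1:T}=x_{1:T}$ and treat the contexts as constants. All expectations and entropies refer to this conditional law, and logarithms are natural.

Let $H_T^+=(X_{1:T},I_{1:T},R_{1:T})$ be the complete record, and let $S_i=\{t\in[T]:I_t=i\}$. For $S\subseteq[T]$, put

$$
v(S)=X_{\rm pop}^\top\Big(\Sigma_1^{-1}+\sigma^{-2}\sum_{t\in S}x_tx_t^\top\Big)^{-1}X_{\rm pop},
\qquad V=V(x_{1:T})=v([T]).
$$

Selection probabilities depend only on observed data, so they cancel in Bayes' rule. The posterior is therefore the same as if the realized allocation had been fixed in advance:

$$
r_i\mid H_T^+\sim N(m_i,s_i^2),\qquad m_i=\mathbb{E}[r_i\mid H_T^+],\qquad s_i^2=v(S_i). \tag{3}
$$

**Performance measure.** The experimenter deploys $\hat I\in\arg\max_i m_i$ and incurs simple regret $\Delta_T=r_{I^*}-r_{\hat I}$. With $\alpha_i^+=\mathbb{P}(I^*=i\mid H_T^+)$, the conditional entropy in (1) is $\mathbb{H}(I^*\mid H_T^+)=\mathbb{E}[\log(1/\alpha^+_{I^*})]$.

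## B Deconfounded Thompson Sampling

Let $\alpha_{t,i}=\mathbb{P}(I^*=i\mid H_t)$. Both $\alpha_{t,i}$ and $\alpha_i^+$ are positive, because the posterior of $(r_1,\dots,r_k)$ is a nondegenerate Gaussian.

DTS uses the top-two rule of Russo [2020]. It draws an arm from $\alpha_t$ and plays it with probability $\beta_t$, which may depend on $H_t$. Otherwise it redraws until a different arm appears, and plays that one.

Write $p_{t,i}=\mathbb{P}(I_t=i\mid H_t)$. If $\beta_t\ge\beta$, then

$$
\mathbb{P}(I_t=i\mid H_t,\theta)=p_{t,i}\ge\beta\,\alpha_{t,i}. \tag{4}
$$

The equality holds because the seed is fresh. The inequality counts only the event that the first draw is $i$ and is played. The proof uses no other property of DTS.

## C Result: Robustness to Delay and Confounding

### C.1 Performance Guarantee

Set $\lambda=\lambda_{\max}(\Sigma_1)$ and $\rho=\lambda/\sigma^2$.

**Theorem 1.** *Let $\|x_t\|_2\le1$ for all $t$, and run DTS with $\beta_t\ge\beta>0$ almost surely for all $t$. For every horizon $T$ and delay $L$,*

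$$
\mathbb{E}[\Delta_T]\le\sqrt{2\cdot\frac{1+\rho}{\beta}\cdot k\cdot\mathbb{H}(I^*\mid H_T^+)\cdot V}.
$$

The hypotheses of the original proposition are the case $\beta=1/2$.

### C.2 Proof

The first lemma says that it suffices to learn about the optimal arm.

**Lemma 1.** $\mathbb{E}[\Delta_T]\le\sqrt{2\,\mathbb{H}(I^*\mid H_T^+)\,\mathbb{E}[s_{I^*}^2]}$.

*Proof.* Given $H_T^+$, the variable $Z_i=(r_i-m_i)/s_i$ is standard normal. Let $z_i=\mathbb{E}[Z_i\mid H_T^+,I^*=i]$, which is a function of $H_T^+$. By Jensen's inequality,

$$
e^{z_i^2}\le\mathbb{E}[e^{z_iZ_i}\mid H_T^+,I^*=i]\le\frac{\mathbb{E}[e^{z_iZ_i}\mid H_T^+]}{\alpha_i^+}=\frac{e^{z_i^2/2}}{\alpha_i^+}.
$$

Hence $z_i^2\le2\log(1/\alpha_i^+)$, and so $\mathbb{E}[z_{I^*}^2]\le2\,\mathbb{H}(I^*\mid H_T^+)$. Since $\mathbb{E}[r_{\hat I}]=\mathbb{E}[\max_i m_i]\ge\mathbb{E}[m_{I^*}]$,

$$
\mathbb{E}[\Delta_T]\le\mathbb{E}[r_{I^*}-m_{I^*}]=\mathbb{E}[s_{I^*}z_{I^*}].
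$$

The Cauchy–Schwarz inequality finishes the proof. ∎

The second lemma bounds the cost of keeping only a random subset of the observations.

**Lemma 2.** *Let $\|x_t\|_2\le 1$ for all $t$, let $S\subseteq[T]$ be random, and let $K\ge1$. Suppose $Y_1,\dots,Y_T$ are uncorrelated, with $\mathbb{E}[Y_t]=1$, $\mathbb{E}[Y_t^2]\le K$, and $Y_t=0$ whenever $t\notin S$. Then $\mathbb{E}[v(S)]\le K(1+\rho)V$.*

*Proof.* Write $\|u\|_{\Sigma_1}^2=u^\top\Sigma_1u$. For $b\in\mathbb{R}^T$, define

$$
Q(b)=\Big\|X_{\rm pop}-\sum_t b_tx_t\Big\|_{\Sigma_1}^2+\sigma^2\sum_t b_t^2 .
$$

This is the mean squared error of predicting $\langle\vartheta,X_{\rm pop}\rangle$ by $\sum_t b_t(\langle\vartheta,x_t\rangle+\varepsilon_t)$, for independent $\vartheta\sim N(0,\Sigma_1)$ and $\varepsilon_t\sim N(0,\sigma^2)$. For centered jointly Gaussian variables, the conditional variance is the least mean squared error of a linear predictor. Therefore

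$$
v(A)=\min\{Q(b):\ b_t=0\text{ for }t\notin A\}\qquad\text{for every }A\subseteq[T]. \tag{5}
$$

Identity (5) is deterministic, so it applies to each realization of $S$, however $S$ was generated.

Choose a deterministic $a\in\mathbb{R}^T$ with $Q(a)=V$, and note that $\sigma^2\sum_t a_t^2\le V$. The vector $(a_tY_t)_{t\le T}$ vanishes outside $S$, has mean $a$, and has uncorrelated coordinates. Apply (5), expand the square, and use $\|x_t\|_{\Sigma_1}^2\le\rho\sigma^2$:

$$
\begin{aligned}
\mathbb{E}[v(S)]&\le\mathbb{E}[Q(a_1Y_1,\dots,a_TY_T)]\\
&=Q(a)+\sum_t a_t^2\big(\sigma^2+\|x_t\|_{\Sigma_1}^2\big)\operatorname{Var}(Y_t)\\
&\le V+(K-1)(1+\rho)V\ \le\ K(1+\rho)V. \qquad ∎
\end{aligned}
$$

*Proof of Theorem 1.* Take $S=S_{I^*}$ and

$$
Y_t=\frac{\mathbb{1}\{I_t=I^*\}}{p_{t,I^*}} .
$$

Since $I^*$ is a function of $\theta$, (4) gives $\mathbb{E}[Y_t\mid H_t,\theta]=1$ and $\mathbb{E}[Y_t^2\mid H_t,\theta]=1/p_{t,I^*}$. Averaging the latter over $I^*$ given $H_t$ yields

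$$
\mathbb{E}[Y_t^2]=\mathbb{E}\Big[\sum_{i=1}^k\frac{\alpha_{t,i}}{p_{t,i}}\Big]\le\frac{k}{\beta}.
$$

For $\ell<t$, the weight $Y_\ell$ is a function of $(H_t,\theta)$, so $\mathbb{E}[Y_\ell Y_t\mid\theta]=\mathbb{E}[Y_\ell\mid\theta]=1$. The weights are thus uncorrelated with mean one. Lemma 2 and (3) give $\mathbb{E}[s_{I^*}^2]\le(1+\rho)kV/\beta$. Substitute this into Lemma 1. ∎

### C.3 Recovering the Original Statements

**Corollary 1.** *Under the hypotheses of Theorem 1 with $\beta=1/2$, inequality (1) holds with $\iota=\iota(\Sigma_1/\sigma^2)$ for every $\sigma>0$. If $\sigma^2\ge1/2$, it also holds with $\iota=\iota(\Sigma_1)$.*

*Proof.* Since $\lambda\cdot\lambda_{\max}(\Sigma_1^{-1})\ge1$, definition (2) gives $\iota(\Sigma_1)\ge\max\{9\lambda\log(1+\lambda),9\}$. This maximum is at least $2+4\lambda$. For $\lambda\le7/4$ use its second term, and for $\lambda>7/4$ use its first term and $\log(1+\lambda)>1$.

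If $\sigma^2\ge1/2$, it follows that $2(1+\rho)\le2+4\lambda\le\iota(\Sigma_1)$. For any $\sigma$, the same estimate applied to the matrix $\Sigma_1/\sigma^2$ gives $2(1+\rho)\le2+4\rho\le\iota(\Sigma_1/\sigma^2)$. ∎

The next statement is the counterpart of Corollary 1 of Anonymous [2021].

**Corollary 2.** *Under the hypotheses of Theorem 1 with $\beta=1/2$, if $\frac1T\sum_t x_tx_t^\top\succeq X_{\rm pop}X_{\rm pop}^\top$, then*

$$
\mathbb{E}[\Delta_T]\le2\sqrt{\frac{(\sigma^2+\lambda)\,k\,\mathbb{H}(I^*\mid H_T^+)}{T}}\le2\sqrt{\frac{(\sigma^2+\lambda)\,k\log k}{T}} .
$$

*Proof.* Let $M=\Sigma_1^{-1}+\sigma^{-2}\sum_t x_tx_t^\top$ and $u=M^{-1}X_{\rm pop}$. Then

$$V=u^\top Mu\ge\sigma^{-2}T\langle u,X_{\rm pop}\rangle^2=\sigma^{-2}TV^2,$$

so $V\le\sigma^2/T$. Apply Theorem 1. ∎

## D Failure of the Unnormalized Constant

The factor $1+\rho$ in Theorem 1 can be improved only by a numerical constant.

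**Lemma 3.** *For every $d$, $T$, $\Sigma_1$ and $\sigma$, there is an instance with $k=2$ and $\|x_t\|_2\le 1$ on which every allocation rule satisfies*

$$
\mathbb{E}[\Delta_T]>\sqrt{2\cdot\frac{1+\rho}{102}\cdot k\cdot\mathbb{H}(I^*\mid H_T^+)\cdot V}.
$$

*Proof.* Take zero prior means. Let $x_1=X_{\rm pop}$ be a unit eigenvector of $\Sigma_1$ with eigenvalue $\lambda$, and let $x_t=0$ for $t\ge2$. Then $V=\lambda/(1+\rho)$. The rewards $r_1,r_2$ are independent $N(0,\lambda)$, so $\mathbb{E}[r_{I^*}]=\sqrt{\lambda/\pi}$.

Only the first observation is informative. The posterior mean of arm $I_1$ is a centered Gaussian with variance at most $\lambda$, and the posterior mean of the other arm is zero. Hence $\mathbb{E}[r_{\hat I}]\le\sqrt{\lambda/(2\pi)}$, and

$$
\big(\mathbb{E}[\Delta_T]\big)^2\ge\frac{(1-2^{-1/2})^2}{\pi}\,\lambda>\frac{4\log2}{102}\,\lambda .
$$

The claim follows from $\mathbb{H}(I^*\mid H_T^+)\le\log2$ and $\lambda=(1+\rho)V$. ∎

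For $d=T=1$, $\Sigma_1=1$ and $\sigma^2=10^{-3}$, formula (2) gives $\iota=9$, whereas $(1+\rho)/102>9$. So (1)–(2) cannot hold as printed for all $\sigma$. More generally, for each $(d,T,\Sigma_1,\sigma)$, the smallest constant $\iota$ for which (1) always holds lies between $(1+\rho)/102$ and $2(1+\rho)$.

## E Extension: Correlated Arms and Within-Experiment Regret

Qin and Russo [2022] allow any nondegenerate Gaussian prior on $\theta\in\mathbb{R}^{kd}$, and use DTS without resampling ($\beta_t=1$). In that model, let $\Sigma^{(i)}$ be the prior covariance of $\theta^{(i)}$. Define $v_i$ as $v$ with $\Sigma^{(i)}$ in place of $\Sigma_1$, and put $\rho=\max_i\lambda_{\max}(\Sigma^{(i)})/\sigma^2$. Their *attainable precision* after $n$ periods is $1/\max_i v_i([n])$. Set $[n]=\emptyset$ for $n\le0$.

**Theorem 2.** *For such a prior, Theorem 1 holds with $kV$ replaced by $\sum_i v_i([T])$. If $\beta_t=1$ for all $t$, then also, for each $t\in[T]$,*

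$$
\mathbb{E}[r_{I^*}-r_{I_t}]\le\sqrt{2(1+\rho)\,\mathbb{H}(I^*\mid H_t)\sum_{i}v_i([t-L])}.
$$

*Proof.* For each fixed allocation, discarding the observations of other arms can only increase the posterior variance of $r_i$. Thus $s_i^2\le v_i(S_i)$.

The weights $Y_t$ have mean one and are uncorrelated given $\theta$, and hence also given $I^*=i$. Moreover,

$$\mathbb{E}[Y_t^2\,\mathbb{1}\{I^*=i\}]=\mathbb{E}[\alpha_{t,i}/p_{t,i}]\le1/\beta.$$

Apply Lemma 2 to $v_i$ under $\mathbb{P}(\cdot\mid I^*=i)$, with $K=1/(\beta\,\mathbb{P}(I^*=i))$. This gives

$$
\mathbb{E}[s_i^2\,\mathbb{1}\{I^*=i\}]\le(1+\rho)\,v_i([T])/\beta .
$$

Sum over $i$ and apply Lemma 1, whose proof does not use independence across arms. This proves the first claim.

For the second claim, let $m_{t,i}=\mathbb{E}[r_i\mid H_t]$. Since $p_t=\alpha_t$,

$$\mathbb{E}[r_{I_t}]=\mathbb{E}\Big[\sum_i\alpha_{t,i}m_{t,i}\Big]=\mathbb{E}[m_{t,I^*}].$$

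The proof of Lemma 1 therefore applies with $(H_t,I_t)$ in place of $(H_T^+,\hat I)$. The history $H_t$ contains the rewards from periods $[t-L]$, so the variance bound above applies with $[t-L]$ in place of $[T]$ and with $\beta=1$. ∎
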